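# The price of not knowing a latent alpha model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a latent alpha model, a hidden Markov chain drives the drift and the jump intensities of an asset. This paper determines how much a trader with known linear price impact must lose over $D$ independent days when she does not know the chain. She knows a compact range for the regime parameters and a bound on the switching rate, but no bound on the number of states. When regimes shift the drift or the intensities by constants, with intensities bounded away from zero, the minimax regret is $\rho^{(1+o(1))\log D/\log\log D}$ for an explicit $\rho$. For diffusive prices, $\rho$ is the golden ratio. When regimes change the mean-reversion speed of an Ornstein–Uhlenbeck price within $[0,\bar\kappa]$, the exponent gains a factor $\log\log\log D$. We find its exact constant, which has a phase transition at $\bar\kappa T=\pi/4$, where $T$ is the length of the day. For general affine models with an exponential moment, we show that maximum likelihood has regret $D^{o(1)}$ without any selection of the number of states.

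## 1. Introduction

Von Neumann is reported to have said that four parameters would let him fit an elephant (Dyson, 2004). A trader who models her alpha with $J$ hidden regimes has about $J^2$ parameters, and she must choose $J$ as well. With too few regimes she misses predictable price moves. With too many, she risks trading on noise.

Casgrain and Jaimungal (2019) solve the trader's problem when the latent chain has a known law. Her optimal speed is an Almgren–Chriss schedule plus a filtered forecast of future returns. They estimate the law separately from past days, and their two information criteria select five states and one state for the same Intel data. On Microsoft order book data, Khalil and Leung (2026) find that BIC selects 30 states, the largest number they try. This leaves open how much the trader loses by having to learn the model, and which features of the model make it expensive to learn.

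This paper answers these questions for chains with any finite number of states. Days are independent and identically distributed, impact is linear and known, regime parameters lie in a known compact set, and switching rates have a known bound. Let $\mathcal R_D$ be the minimax regret over $D$ days, measured against a trader who knows the law of the chain. Put

$$
\omega(D)=\frac{\log D}{\log\log D},\qquad \Omega(D)=\omega(D)\log\log\log D .
$$

We find two different laws. If the regime adds a constant to the drift of a diffusive price, for example by moving the level to which it reverts at a known speed, then

$$
\log\mathcal R_D\sim \log\Big(\tfrac{1+\sqrt5}{2}\Big)\,\omega(D).
$$

Analogous formulas hold with jumps. If the regime sets the mean-reversion speed within $[0,\bar\kappa]$, then

$$
\log\mathcal R_D\sim \max\{\tfrac12,\sin^2y\}\,\Omega(D),\qquad y\tan y=\bar\kappa T,\quad 0<y<\tfrac\pi2 .
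$$

The lower bounds apply to every trading strategy.

Optimal execution with a signal of known law is studied by Cartea and Jaimungal (2016) and Lehalle and Neuman (2019), among others. Neuman and Zhang (2023) bound the regret of learning an impact kernel when the signal is observed. Lee (2026) obtains logarithmic regret under transaction costs for observed mean-reverting diffusions with finitely many unknown parameters.

Several statistical works are also related. Han, Jiang and Wu (2024) find the optimal prediction risk for discrete-time hidden Markov models without identifiability assumptions. Their rates grow quadratically with the number of states. Pham et al. (2026) give Hellinger bounds for maximum likelihood from independent hidden Markov trajectories and use them for latent recovery. Horvath et al. (2026) give rates for regression on signatures. Ghosal and van der Vaart (2001) obtain nearly parametric rates for Gaussian mixtures with arbitrarily many components, which is the static counterpart of our setting.

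Our upper bounds combine the moment-matching idea of this last paper with uniformization (Jensen, 1953) and series expansions of the filter, as in Lototsky, Mikulevicius and Rozovskii (1997). Our lower bounds end with a standard local packing and Fano argument (see Yang and Barron, 1999). The main new steps are (i) the exact count of the features of a chain that prices reveal, including through rare price paths, and (ii) the proof that learning these features costs money. To our knowledge, the minimax regret has not previously been determined when the number of states is unrestricted.

Section 2 sets out the model, and Section 3 reduces trading to forecasting. Section 4 treats maximum likelihood. Section 5 gives the two exact laws, and Section 6 concludes. The proofs are in the appendices.

## 2. The Model

### 2.1. Asset Midprice Dynamics

Each day is an interval $[0,T]$. Under a known baseline law $\mathbb Q$, the unaffected midprice satisfies

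$$
dF_t=A^0_t\,dt+\sigma\,dW_t+b\,(dN^+_t-dN^-_t),\qquad F_0=0 .
$$

Here $W$ is a Brownian motion and $b>0$. The counting processes $N^\pm$ have positive intensities $\lambda^{0,\pm}_t$ and no common jumps. Either the jump part or the continuous part may be absent. The filtration generated by $F$ is $(\mathcal F_t)$.

A *regime* is a point $\theta$ of a known compact set $K\subset\mathbb R^d$ that contains $0$. In regime $\theta$, the drift and the intensities are

$$
A^0_t+\sigma\,\theta\cdot u_t,\qquad \lambda^{0,\pm}_t\,(1+\theta\cdot v^\pm_t)\ge0 .
$$

The processes $A^0,\lambda^{0,\pm},u,v^\pm$ are known predictable functionals of the price path. A piecewise constant regime path $\theta(\cdot)$ has as its likelihood the stochastic exponential

$$
\mathcal L_t(\theta)=\mathcal E\Big(\int\theta\cdot dZ\Big)_t,\qquad dZ_t=u_t\,dW_t+\sum_\pm v^\pm_t\,(dN^\pm_t-\lambda^{0,\pm}_tdt).
$$

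**Assumption 2.1.** For each piecewise constant $K$-valued path, $\mathcal L(\theta)$ is a $\mathbb Q$-martingale. Moreover, $\sup_{\theta(\cdot)}\mathbb E_{\mathbb Q}[\mathcal L_T(\theta)e^{c\,\Xi}]<\infty$ for some $c>0$, where

$$
\Xi=\int_0^T\Big(|A^0_t|+|u_t|^2+\sum_\pm\lambda_t^{0,\pm}(1+|v_t^\pm|)\Big)dt .
$$

Fix $q>0$. A *model* is a time-homogeneous Markov chain with any finite number of states, any initial law, exit rates at most $q$, and a regime attached to each state. Let $\Theta_t$ be its regime at time $t$. The law $P$ of the price has density $L=\mathbb E_\Theta[\mathcal L_T(\Theta)]$ with respect to $\mathbb Q$, where the expectation is over the chain alone. We write $\mathcal M$ for the class of all models. No mixing, separation or identifiability condition is imposed.

### 2.2. Examples

**Additive models.** The drift is $A(\Theta_t)-\kappa F_t$, with $\kappa\ge0$ known, and the intensities are $\lambda^\pm(\Theta_t)$. There are three cases:

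- $d=1$: a diffusion, with regime parameter $A$;
- $d=2$: a pure jump price without drift, with regime parameters $(\lambda^+,\lambda^-)$;
- $d=3$: a jump-diffusion, with regime parameters $(A,\lambda^+,\lambda^-)$.

The parameters range over a compact set with nonempty interior, on which the intensities are strictly positive. We take an interior point as the baseline and scale $\theta$ so that the coordinates of $Z$ are $W$ and $(N^\pm_t-\lambda^{0,\pm}t)/\sqrt{\lambda^{0,\pm}}$, whichever are present. Thus $\langle Z^i,Z^j\rangle_t=\delta_{ij}t$.

**The switching-speed model.** Here

$$
dF_t=\kappa(\Theta_t)\big(m(\Theta_t)-F_t\big)dt+\sigma\,dB_t,
$$

with $B$ a Brownian motion. Speeds range over $[0,\bar\kappa]$, where $\bar\kappa>0$. Levels range over a compact interval containing the initial price $0$. We take $A^0_t=-\bar\kappa F_t$, $u_t=(F_t,1)/\sigma$ and $\theta=(\bar\kappa-\kappa,\kappa m)$.

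**The mean-reverting jump model.** Casgrain and Jaimungal calibrate a discretization of the pure jump model $\lambda^\pm=\mu+\kappa(m-F)_\pm$, in which all three parameters depend on the regime. Let them range over compact intervals, with $\mu>0$ and $\kappa\ge0$. As functions on the price lattice, these intensities are affine on each side of a fixed bounded set. They therefore lie in a finite-dimensional space, and the model has the form of Section 2.1.

Assumption 2.1 holds in each example. In the first, $\Xi$ is bounded by a constant times $1+\sup|W|+N^+_T+N^-_T$. In the second, $F$ is Gaussian given the regime path, with uniformly bounded mean and variance. In the third, $N^++N^-$ is dominated by a linear birth process, which has a geometric tail.

### 2.3. Objective Criterion and Regret

The trader starts each day with inventory $\mathfrak N$ and trades at a predictable, square-integrable speed $\nu$. Her inventory is $Q_t=\mathfrak N+\int_0^t\nu_s ds$. The midprice is $S_t=F_t+\beta(Q_t-\mathfrak N)$, and she pays $S_t+a\nu_t$ per share. Her criterion is

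$$
\mathcal J^P(\nu)=\mathbb E_P\Big[-\int_0^T\nu_t(S_t+a\nu_t)dt+Q_T(S_T-\alpha Q_T)-\phi\int_0^TQ_t^2dt\Big].
$$

The constants $a>0$, $\beta,\phi\ge0$ and $\alpha\in[\beta/2,\infty)$ are known. In particular, she can recover $F$ from $S$.

The days are independent, with a common unknown law $P\in\mathcal M$. Her speed $\nu^n$ on day $n$ may also depend on earlier days and on independent randomization. The minimax regret is

$$
\mathcal R_D=\inf_{(\nu^n)}\ \sup_{P\in\mathcal M}\ \sum_{n=1}^D\Big(\sup_\nu\mathcal J^P(\nu)-\mathcal J^P(\nu^n)\Big).
$$

The benchmark knows $P$ but does not observe $\Theta$.

Throughout, constants $c,C$ and the terms $o(1)$ may depend on the known data and on fixed auxiliary parameters. They never depend on the chain or on its number of states. The norm $\|\cdot\|_p$ is that of $L^p(\mathbb Q)$, and $H(P,P')=\|\sqrt L-\sqrt{L'}\|_2$ is the Hellinger distance.

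## 3. Reduction to Forecasting

Let $g$ solve $ag''=\phi g$ with $g(T)=1$ and $ag'(T)=\beta/2-\alpha$. It is positive and nonincreasing. Define

$$
G(t)=-\frac{a g'(t)}{g(t)},\qquad \xi_t=\int_t^T\frac{g(s)}{g(t)}\,dF_s,\qquad h^P_t=\mathbb E_P[\xi_t\mid\mathcal F_t].
$$

**Proposition 3.1.** *Under Assumption 2.1, every admissible $\nu$ satisfies*

$$
\sup_{\nu'}\mathcal J^P(\nu')-\mathcal J^P(\nu)=\frac1{4a}\,\mathbb E_P\int_0^T(\hat h_t-h^P_t)^2dt,\qquad \hat h_t:=2a\nu_t+2G(t)Q_t .
$$

*Proof.* See Appendix A. ∎

This is the completed-square form of the known optimal strategy. Every strategy implies a forecast $\hat h$, and every bounded forecast defines a strategy.

Given an estimate $\hat P\in\mathcal M$ based on $n$ days, the *plug-in strategy* for day $n+1$ uses the forecast $h^{\hat P}$ clipped to $[-B_n,B_n]$, where $B_n=\log^2(n+2)$.

**Proposition 3.2.** *Under Assumption 2.1, the loss of the plug-in strategy on day $n+1$ is at most $CB_n^2\,\mathbb E H^2(P,\hat P)+Ce^{-cB_n}$.*

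*Proof.* See Appendix A. ∎

Consequently, estimators with $\sup_P\mathbb EH^2(P,\hat P)\le CN_n/n$, where $N_n\ge1$, have regret at most

$$
C(\log D)^5\max_{n\le D}N_n. \tag{3.1}
$$

## 4. Calibration without Order Selection

**Theorem 4.1.** *Suppose that Assumption 2.1 holds. After each day, let the trader choose measurably any model whose likelihood is at least $e^{-1}$ times the supremum over $\mathcal M$, and let her use its plug-in strategy. For all large $D$, her regret is at most $\exp(C\,\Omega(D))=D^{o(1)}$, uniformly over $\mathcal M$.*

*Proof.* See Appendix B. ∎

No penalty on the number of states is needed. The reason is that, over $D$ days, the chain is unlikely ever to switch much more than $\omega(D)$ times in one day. The data therefore see only certain joint moments of its first few regimes, however many states it uses to produce them.

## 5. The Minimax Regret

### 5.1. Additive Models

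**Theorem 5.1.** *In an additive model of dimension $d\in\{1,2,3\}$,*

$$
\lim_{D\to\infty}\frac{\log\mathcal R_D}{\omega(D)}=\log\rho_d,
$$

*where $1/\rho_d$ is the root in $(0,1)$ of $x^2=(1-x)^d$. Thus $\rho_1=(1+\sqrt5)/2$, $\rho_2=2$ and $\rho_3=2.3247\ldots$*

*Proof.* See Appendices C.1 and E.1. ∎

A moment of degree $p$ that involves $k$ switches has a squared effect on the density of roughly $1/(p+2k)!$. This is the Brownian grading familiar from stochastic Taylor expansions. The moment is visible after $D$ days when $p+2k$ is at most about $\omega(D)$. For $d=1$, the number of such moments grows like the Fibonacci sequence.

### 5.2. Switching Mean-Reversion Speed

**Theorem 5.2.** *In the switching-speed model, let $y\in(0,\pi/2)$ solve $y\tan y=\bar\kappa T$. Then*

$$
\lim_{D\to\infty}\frac{\log\mathcal R_D}{\Omega(D)}=
\begin{cases}1/2,&\bar\kappa T\le\pi/4,\\ \sin^2y,&\bar\kappa T>\pi/4.\end{cases}
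$$

*Proof.* See Appendices C.2 and E.2. ∎

In particular, the order $\Omega(D)$ in Theorem 4.1 cannot be improved in general.

Both new features come from rare days. When the price is far from its mean, a small change in speed causes a large change in drift. Each switch can then carry one of about $\log\log D$ distinguishable values, which produces the triple logarithm.

An event that needs $k$ switches has probability about $1/k!$. Ordinarily it takes about $(k!)^2$ days to detect, which gives the constant $1/2$. If the last switch turns mean reversion off, however, a long price excursion can reveal that the event occurred. Waiting for such an excursion is faster exactly when $\bar\kappa T>\pi/4$.

### 5.3. Hard Models

The lower bounds share one construction. Fix small $\eta,\delta>0$. Call a regime *small* if it lies in $[0,\delta]^d$ in an additive model, or in $[0,\delta]\times\{0\}$ in the switching-speed model. Fix a *target* regime $\theta^+\in K$ that is a positive multiple of the first coordinate vector.

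A *ladder* is a finite sequence $\boldsymbol\theta$ of small regimes. Take finitely many ladders of a common length, with weights $\mathsf m(\boldsymbol\theta)\ge0$ of total mass at most $D^{-\eta}$. For each function $r$ from the ladders to $[1/3,2/3]$, define a model $P^r$ as follows.

- With probability $\mathsf m(\boldsymbol\theta)$, the chain runs through the ladder $\boldsymbol\theta$, leaving each rung at rate $q$.
- After the last rung, it is absorbed in $\theta^+$ with probability $r(\boldsymbol\theta)$, and in the baseline regime $0$ otherwise.
- With the remaining probability, it stays in regime $0$ all day.

We call $(P^r)$ a *routing family*. Let $L^r_t$ be the density of $P^r$ on $\mathcal F_t$. Write $\bar P$, $\bar L$ and $\bar{\mathbb E}$ for the case $r\equiv1/2$, and set

$$
d_t(r,r')^2=\mathbb E_{\mathbb Q}\big[(L^r_t-L^{r'}_t)^2/\bar L_t\big].
$$

**Proposition 5.3.** *Consider an additive model or the switching-speed model. Fix $\eta\in(0,1/10)$, then $\delta$ small enough and $T'<T$ close enough to $T$. Consider a routing family that satisfies one of these conditions:*

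1. *the target is small;*
2. *the ladders have length $k$ with $(qT)^k/k!\le D^{-1/2}$.*

*Suppose it has at least $e^N$ members at pairwise $d_{T'}$-distance at least $D^{-1/2+\eta}$, where $\log^2D\le N\le D^\eta$. Then $\mathcal R_D\ge N/(\log D)^{12}$ for all large $D$.*

*Proof.* See Appendix D. ∎

Statistical separation alone would not give this bound. Information that arrives just before the close is almost free, because little time remains to trade on it. The proof rescales time to obtain a family in which a fixed share of the information arrives earlier.

## 6. Conclusion

For two families of latent alpha models, we found the exact leading exponent of the cost of learning a chain with bounded rates and arbitrarily many states. The cost is subpolynomial in both. It is larger when regimes change the speed of mean reversion than when they change only its level. The limiting constants do not depend on the volatility, the impact parameters or the rate bound $q$.

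The results are asymptotic, and the lower-order terms may be large when $qT$ or the signal strength is large. The lower bounds use chains whose number of states grows with $D$. We make no claim that our estimators are computationally efficient. For the mean-reverting jump model we have only the upper bound of Theorem 4.1, and its exact rate remains open. It would also be interesting to let the trader learn her impact together with her alpha.

## Appendix A. Proofs for Section 3

We first show that

$$
\sup_{P,t}\mathbb E_Pe^{c|\xi_t|}<\infty\quad\text{for some }c>0. \tag{A.1}
$$

Given the regime path, $\xi_t$ is the sum of a drift term bounded by $C(1+\Xi)$, a centered Gaussian of variance at most $\sigma^2T$, and a jump term bounded by $bN_T$, where $N=N^++N^-$. Let $\lambda$ be the intensity of $N$. The exponential supermartingale and Cauchy–Schwarz give

$$
(\mathbb Ee^{sN_T})^2\le\mathbb E\exp\Big((e^{2s}-1)\int_0^T\lambda_t dt\Big).
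$$

Since $\int\lambda\le C\Xi$, Assumption 2.1 gives (A.1).

**Proof of Proposition 3.1.** Integration by parts shows that, up to a constant independent of $\nu$, the criterion equals

$$
\mathbb E_P\Big[\int_0^TQ\,dF-\int_0^T(a\nu^2+\phi Q^2)dt-G(T)Q_T^2\Big].
$$

Write $h=h^P$. The process $Y_t=g(t)h_t+\int_0^tg\,dF$ is a square-integrable martingale, and $dF+dh=dY/g+(G/a)h\,dt$. Also $G'=G^2/a-\phi$ and $h_T=0$.

Apply the product rule to $hQ-GQ^2$. The integral $\int(Q/g)\,dY$ has mean zero because $\sup|Q|\in L^2(P)$. Up to another constant, the criterion is therefore

$$
\mathbb E_P\int_0^T\Big[h\Big(\nu+\frac{GQ}a\Big)-a\Big(\nu+\frac{GQ}a\Big)^2\Big]dt=\frac1{4a}\mathbb E_P\int_0^T\big[h^2-(\hat h-h)^2\big]dt .
$$

The choice $\hat h_t=h_{t-}$ is admissible and attains the maximum. ∎

**Proof of Proposition 3.2.** Condition on the past days, and write $P'=\hat P$, $H=H(P,P')$ and $B=B_n$. For bounded $f$,

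$$
\big|\,\|f\|_{L^2(P)}-\|f\|_{L^2(P')}\big|\le H\sup|f|. \tag{A.2}
$$

Let $\xi^B$ be $\xi_t$ clipped to $[-B,B]$. Let $f,f'\in[-B,B]$ be its conditional means given $\mathcal F_t$ under $P,P'$, and put $x=\|f-f'\|_{L^2(P)}$. By Cauchy–Schwarz and (A.2),

$$
x^2=\mathbb E_{\mathbb Q}\big[(f-f')(\xi^B-f')(L-L')\big]\le2BH(2x+2BH).
$$

Hence $x\le5BH$.

By (A.1), $h^P_t$ is within $Ce^{-cB}$ of $f$ in $L^2(P)$. Likewise, the clipped forecast is within $Ce^{-cB}$ of $f'$ in $L^2(P')$. By (A.2), it is within $Ce^{-cB}+2BH$ of $f'$ in $L^2(P)$. The triangle inequality and Proposition 3.1 finish the proof. ∎

## Appendix B. Proof of Theorem 4.1

By uniformization, $\Theta_t=\theta_{\Pi_t}$, where $\Pi$ is a Poisson process of rate $q$ and the random sequence $(\theta_0,\theta_1,\dots)$ is independent of $\Pi$. Put $p_k=\mathbb P(\Pi_T=k)$.

For $z=(z_0,\dots,z_k)\in\mathbb C^{d(k+1)}$, let $\mathcal L(z;\tau)$ be the likelihood at time $T$ of the path that takes the values $z_0,\dots,z_k$ and switches at $\tau_1<\dots<\tau_k$. Almost surely it is entire in $z$ and locally bounded, uniformly in $\tau$. Define $\Phi_{k,\gamma}$ by

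$$
e^{-qT}q^k\int_{0<\tau_1<\dots<\tau_k<T}\mathcal L(z;\tau)\,d\tau=\sum_{\gamma\in\mathbb N_0^{d(k+1)}}\Phi_{k,\gamma}\,(z/M)^\gamma ,
$$

where $M\ge1$ is such that $K\subset[-M,M]^d$. Then

$$
L=\sum_{k}\sum_\gamma c_{k,\gamma}\Phi_{k,\gamma},\qquad c_{k,\gamma}=\mathbb E\big[((\theta_0,\dots,\theta_k)/M)^\gamma\big]\in[-1,1]. \tag{B.1}
$$

Only the numbers $c_{k,\gamma}$ depend on the model.

**Lemma B.1.** *Fix $c_0>0$, and let $L^\flat$ be the part of (B.1) with $k\le k_0=\lfloor c_0\,\omega(D)\rfloor$. For large $D$ there are an event $\Gamma$, a function $E\ge0$ and a partition of $\mathcal M$ into at most $e^N$ cells such that*

$$
\sup_PP(\Gamma^c)\le D^{-2},\qquad \|E1_\Gamma\|_1\le D^{-2},\qquad \log N\le(c_0d+o(1))\,\Omega(D),
$$

*and $|L^\flat-L'^\flat|\le E$ on $\Gamma$ for any two models in one cell.*

*If $c_0$ is large enough, the same holds with $L$ in place of $L^\flat$. In the switching-speed model, $c_0d$ may be replaced by $c_0$.*

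*Proof.* Take $\Gamma=\{\Xi\le C\log D\}$ with $C$ large. For a complex regime path $z_t$, the modulus $|\mathcal L(z;\tau)|$ is the terminal value of a nonnegative local martingale started at $1$, multiplied by

$$
\exp\int_0^T\Big(\tfrac12(\operatorname{Im}z_t\cdot u_t)^2+\sum_\pm\lambda_t^{0,\pm}\big(|1+z_t\cdot v_t^\pm|-1-\operatorname{Re}z_t\cdot v_t^\pm\big)\Big)dt. \tag{B.2}
$$

If every coordinate of $z$ has modulus at most $4M$, this factor is at most $D^{C_1}$ on $\Gamma$. Cauchy's formula gives

$$
\|\Phi_{k,\gamma}1_\Gamma\|_1\le D^{C_1}p_k\,4^{-|\gamma|}. \tag{B.3}
$$

The sum of these bounds over all indices is $O(D^{C_1})$. The sum over $|\gamma|>p$ is at most

$$
D^{C_1}2^{-p}\sum_kp_k2^{d(k+1)},
$$

which is $O(D^{-3})$ for $p=\lceil C_2\log D\rceil$ with $C_2$ large.

Retain the indices with $k\le k_0$ and $|\gamma|\le p$. Their number is at most

$$
(k_0+1)\binom{p+d(k_0+1)}{d(k_0+1)}=\exp\big((c_0d+o(1))\,\Omega(D)\big).
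$$

Form the cells by placing each retained coefficient in an interval of length $D^{-C_1-3}$. Let $E$ be $D^{-C_1-3}$ times the sum of the retained $|\Phi_{k,\gamma}|$, plus twice the sum of the discarded ones with $k\le k_0$. This proves the first claim.

The terms with $k>k_0$ contribute at most $D^{C_1-c_0+o(1)}$ to the sum of (B.3). For large $c_0$ they can be included in $E$, which proves the second claim.

In the switching-speed model, the second coordinate of $u$ is constant. So (B.2) remains $D^{O(1)}$ when the second coordinates of the $z_j$ have modulus $4M\sqrt{\log D}$. The bound (B.3) then gains a factor $(\log D)^{-|\gamma''|/2}$, where $\gamma''$ collects the exponents of those coordinates. We may therefore also discard the indices with $|\gamma''|>C\omega(D)$. Only $e^{O(\omega(D))}$ choices of $\gamma''$ remain, which proves the last claim. ∎

We now prove the theorem by the usual bracketing argument (compare Wong and Shen, 1995). Apply the lemma to $L$, with a sample of $D$ days. If a cell contains a model $P'$ with $H(P,P')>\varepsilon$, then all its densities are at most $L'+E$ on $\Gamma$, and

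$$
\mathbb E_P\Big[1_\Gamma\sqrt{(L'+E)/L}\Big]\le1-\varepsilon^2/2+1/D .
$$

Consider the event that all days lie in $\Gamma$ and some member of this cell has likelihood at least $e^{-1}$ times that of $P$. By Markov's inequality, it has probability at most $Ce^{-D\varepsilon^2/2}$.

Take $\varepsilon^2=2(N+\log D)/D$ and sum over the cells. This gives $\mathbb EH^2(P,\hat P)\le C(N+\log D)/D$. The theorem follows from (3.1). ∎

## Appendix C. Upper Bounds in Theorems 5.1 and 5.2

We use the Le Cam–Birgé theorem (see Birgé, 2006). For any finite set $\mathcal S$ of laws, there is an $\mathcal S$-valued estimator based on $D$ independent observations such that, for every $P$,

$$
\mathbb EH^2(P,\hat P)\le C\Big(\min_{P'\in\mathcal S}H^2(P,P')+\frac{1+\log|\mathcal S|}D\Big),
$$

with $C$ universal. By (3.1), it suffices to partition $\mathcal M$ into $e^N$ cells of squared Hellinger diameter $O(1/D)$, with $\log N$ bounded as in the theorems.

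### C.1. Additive Models

By independence of increments, $\|\mathcal L(z;\tau)\|_2^2=\exp\int_0^T|z_t|^2dt$ for complex $z$. Put $p=|\gamma|$ and $n=p+2k$. Cauchy's formula on the polydisc of radius $\sqrt p$ gives

$$
\|\Phi_{k,\gamma}\|_2\le\frac{(qT)^k}{k!}\,M^pe^{dTp/2}p^{-p/2}\le\frac{C^n}{\sqrt{n!}} .
$$

The last step uses $n!\le2^n\,p!\,(2k)!\le4^np^p(k!)^2$.

With $x=1/\rho_d$, the number of indices satisfying $|\gamma|+2k\le n$ is at most

$$
x^{-n}\sum_{k\le n/2}x^{2k}(1-x)^{-d(k+1)}\le(n+1)\rho_d^{\,n+2}.
$$

Fix a small $\eta>0$ and take $n=\lceil(1+3\eta)\omega(D)\rceil$. Partition the models by placing each of these coefficients in an interval of length $1/D$. The remaining terms of (B.1) have total norm at most $C^n/\sqrt{n!}=D^{-(1+3\eta)/2+o(1)}$. Within a cell, therefore, $\|L-L'\|_2^2\le D^{-1-2\eta}$.

The intensities are bounded away from zero, so each negative moment of $\mathcal L_T(\theta)$ is bounded uniformly over regime paths. By Jensen's inequality the same holds for $L$. Hence

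$$
H^2(P,P')\le D^\eta\|L-L'\|_2^2+\|L-L'\|_2\;\mathbb Q(L<D^{-\eta})^{1/2}=O(1/D).
$$

There are at most $e^N$ cells, with $N\le Cn\rho_d^{\,n}\log D$. Let $\eta\downarrow0$. ∎

### C.2. The Switching-Speed Model

By scaling the price, we may take $\sigma=1$.

**Lemma C.1.** *Let $0<s<\cot^2y$. Then $\mathbb E_{\mathbb Q}[\mathcal L_T(\theta)^{1+s}\mathcal L_T(\theta')^{-s}]\le C$ for all regime paths $\theta,\theta'$.*

*Proof.* The quantity $\sqrt s\,\bar\kappa T+\arctan\sqrt s$ increases in $s$ and equals $\pi/2$ at $s=\cot^2y$. We can thus choose $\kappa_1>\bar\kappa$ such that

$$
f(t)=\sqrt s\,\kappa_1\tan\big(\sqrt s\,\kappa_1(T-t)+\arctan\sqrt s\big)-s\kappa_1
$$

is finite on $[0,T]$. This function is nonnegative, vanishes at $T$, and solves

$$
f'+f^2+2s\kappa_1f+s(1+s)\kappa_1^2=0.
$$

Let $A,A'$ be the price drifts under the two regime paths. By Itô's formula, the positive process $\mathcal L_t(\theta)^{1+s}\mathcal L_t(\theta')^{-s}e^{f(t)F_t^2/2}$ has relative drift under $\mathbb Q$ equal to

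$$
\tfrac12(f'+f^2)F^2+\tfrac12f+fF\big(A+s(A-A')\big)+\tfrac12s(1+s)(A-A')^2 .
$$

We have $FA\le C|F|$ and $|A-A'|\le\bar\kappa|F|+C$. The relative drift is therefore at most

$$
-\tfrac12s(1+s)(\kappa_1^2-\bar\kappa^2)F^2+C(1+|F|)\le C'.
$$

After multiplication by $e^{-C't}$, the process is a supermartingale. ∎

Let $c_0>\max\{1/2,\sin^2y\}$. Choose $0<s\le1$ with $s<\cot^2y$ and $c_0(1+s)>1$. In the notation of Lemma B.1, put $w=\mathbb P(\Pi_T>k_0)=D^{-c_0+o(1)}$. Then

$$
L-L^\flat=w\,\mathbb E[\mathcal L_T(\Theta)\mid\Pi_T>k_0],\qquad L\ge e^{-qT}\,\mathbb E[\mathcal L_T(\theta_0)\mid\Pi_T>k_0].
$$

In the second formula, $\theta_0$ denotes the path that stays in the initial regime. That formula holds because $\theta_0$ is independent of $\Pi$.

The map $(x_1,x_2)\mapsto x_1^{1+s}x_2^{-s}$ is jointly convex. Jensen's inequality and Lemma C.1 give

$$
\|\sqrt L-\sqrt{L^\flat}\|_2^2\le\mathbb E_{\mathbb Q}\frac{(L-L^\flat)^2}{L}\le\mathbb E_{\mathbb Q}\frac{(L-L^\flat)^{1+s}}{L^s}\le Cw^{1+s}=O(1/D).
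$$

Within a cell of Lemma B.1, $\|L^\flat-L'^\flat\|_1\le3D^{-2}$. The cells thus have squared Hellinger diameter $O(1/D)$, and $\log N\le(c_0+o(1))\Omega(D)$. ∎

## Appendix D. Proof of Proposition 5.3

For large $D$, we have $L^r_t\ge1/2$ and $1/2\le L^r_t/L^{r'}_t\le2$. Relative entropy on $\mathcal F_t$ is therefore comparable to $d_t^2$. Write $\Delta=L^r-L^{r'}$. Since $\Delta/\bar L$ is a $\bar P$-martingale bounded by $2/3$, the distance $d_t$ is nondecreasing in $t$ and less than $1$.

**Step 1: choosing a scale and a horizon.** Let $m=\lceil\log_2D\rceil$, and put

$$
t_i=T'+i(T-T')/m,\qquad \varepsilon_i=2^iD^{-1/2+\eta},\qquad 0\le i\le m.
$$

Among the given members, take a maximal $\varepsilon_i$-separated set $\mathcal S_i$ for $d_{t_i}$. Then $|\mathcal S_0|\ge e^N$ and $|\mathcal S_m|=1$. For some $i$, therefore, $|\mathcal S_i|\ge e^{N/m}|\mathcal S_{i+1}|$.

By maximality, some $d_{t_{i+1}}$-ball of radius $\varepsilon_{i+1}$ contains at least $e^{N/m}$ members of $\mathcal S_i$. Call this set $\mathcal S$, and put $\varepsilon=\varepsilon_i$.

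Now slow time by the factor $\chi=t_{i+1}/T$, and rescale the Brownian coordinate accordingly. Switching rates and jump intensities are multiplied by $\chi$. In an additive model, the drift of $W$ is multiplied by $\sqrt\chi$, and $F$ is rebuilt from $(W,N^\pm)$ by the original equation. In the switching-speed model, the speeds are multiplied by $\chi$.

For $T'$ close to $T$ and $\delta$ small, the new models belong to $\mathcal M$. They form a routing family about the rescaled baseline, which we now call $\mathbb Q$. All constants below are uniform in $\chi$. For distinct members of $\mathcal S$,

$$
\varepsilon\le d_{T''}\le d_T\le4\varepsilon,\qquad T'':=Tt_i/t_{i+1}\le T-c/\log D. \tag{D.1}
$$

**Step 2: preliminary bounds.** Put $V_t=1$ in an additive model and $V_t=F_t$ in the switching-speed model. Let $h^0$ be the baseline forecast and $\kappa$ the baseline speed of mean reversion. If $M^F$ is the $\mathbb Q$-martingale part of $F$, then

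$$
\xi_t-h^0_t=\frac1{g(t)}\int_t^T\tilde g\,dM^F,\qquad \tilde g(s)=g(s)-\kappa\int_s^Tg(s')e^{-\kappa(s'-s)}ds'\ge e^{-\kappa T}. \tag{D.2}
$$

Let $\tilde h^r_j(t)$ be the forecast given that the chain is in state $j$ at time $t$, minus $h^0_t$. The linear equation for the conditional mean price gives

$$
|\tilde h^r_j(t)|\le C|V_t|,\qquad |\tilde h_+(t)|\ge c(T-t)|V_t|. \tag{D.3}
$$

Here $+$ denotes the absorbing target state, whose forecast does not depend on $r$.

Fix $p\ge4/\eta$. If $\delta$ is small enough, $\|\mathcal L_t(\theta)\|_{2p}\le C$ for all paths of small regimes. This is immediate in additive models. In the switching-speed model, it follows from Cauchy–Schwarz and the exponential moment of $\int F^2dt$.

Let $M_t$ be any mixture of such likelihoods with total mass at most $D^{-\eta}$, and put $Y_t=(1+|V_t|)M_t$. Then $\|Y_t\|_p\le CD^{-\eta}$, so

$$
\mathbb E_{\mathbb Q}\big[Y_t^2;\ Y_t>D^{-\eta/2}\big]\le CD^{-2}. \tag{D.4}
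$$

Write $h^r=h^{P^r}$. In the next two steps we prove that, for distinct $r,r'\in\mathcal S$,

$$
I:=\bar{\mathbb E}\int_0^T(h^r_t-h^{r'}_t)^2dt\ge\frac{\varepsilon^2}{(\log D)^{10}}. \tag{D.5}
$$

**Step 3: a small target.** Put $U_t=\mathbb E_{\mathbb Q}[\Delta_T(\xi_t-h^0_t)\mid\mathcal F_t]$. By Bayes' formula,

$$
L^r(h^r-h^{r'})=U-(h^{r'}-h^0)\Delta .
$$

Let $M$ be the part of $\bar L$ that comes from chains starting in a ladder. Then $\bar L\le1+M$ and $|\Delta|\le M$. By (D.3), $|U|+|h^{r'}-h^0|\le C|V|M$. Splitting according to the event in (D.4), we obtain $d_t^2/2\le\|\Delta_t\|_2^2\le2d_t^2+CD^{-2}$, and

$$
\int_0^T\|U_t\|_2^2dt\le C\big(I+D^{-\eta}\varepsilon^2+D^{-2}\big). \tag{D.6}
$$

Let $\Lambda^r_t$ be the row vector of unnormalized filter masses, so that $dL^r=\sum_j\Lambda^r_{j,t-}\theta_j\cdot dZ$, where $\theta_j$ is the regime of state $j$. The masses of the ladder states do not depend on $r$. Hence $\Delta=\int\varphi_{t-}\,dB_t$, where $\varphi$ is a fixed nonzero multiple of $V(\Lambda^r_+-\Lambda^{r'}_+)$. Here $B=Z^1$ in an additive model, and $B=W$ in the switching-speed model.

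In both cases, $d\langle M^F,B\rangle=c_1dt$ with $c_1>0$. By (D.2), for fixed $t$ and $s\ge t$,

$$
f(s):=\mathbb E_{\mathbb Q}[g(s)U_s\mid\mathcal F_t]=c_1\int_s^T\tilde g(s')\,\mathbb E_{\mathbb Q}[\varphi_{s'}\mid\mathcal F_t]\,ds' .
$$

Moreover, $\mathbb E_{\mathbb Q}[V_s\Lambda^r_s\mid\mathcal F_t]=V_t\Lambda^r_te^{(s-t)\mathbf B^r}$. The matrix $\mathbf B^r$ is the generator of the chain, minus the diagonal matrix of speeds in the switching-speed model. Its norm on $\ell^1$ row vectors is bounded independently of the number of states. Since $\tilde g$ is an exponential polynomial, it follows that $\|f^{(j)}(s)\|_2\le C^{j+1}$ for all $j$.

The Taylor polynomial of $f$ at $t$ of degree $J=\lceil\log D\rceil$ is therefore within $1/D$ of $f$ on $[t,T]$. Expansion in Legendre polynomials shows that any Hilbert-valued polynomial $\mathsf p$ of degree at most $J$ satisfies

$$
\|\mathsf p'(t)\|^2\le CJ^6(T-t)^{-3}\int_t^T\|\mathsf p(s)\|^2ds .
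$$

Now $f'(t)=-c_1\tilde g(t)\varphi_t$ and $\|f(s)\|_2\le C\|U_s\|_2$. Integrating over $t\le T''$ gives

$$
\frac{\varepsilon^2}2\le\|\Delta_{T''}\|_2^2=\int_0^{T''}\|\varphi_t\|_2^2dt\le C(\log D)^9\Big(\int_0^T\|U_s\|_2^2ds+D^{-2}\Big).
$$

Together with (D.6) and $\varepsilon^2\ge1/D$, this proves (D.5).

**Step 4: long ladders.** Now let $M_t$ be the total unnormalized mass of the ladder states. Let $M^*_t$ be the same sum, with each state weighted by its probability of absorption by time $T$. Neither depends on $r$. Both are mixtures of likelihoods of small regimes, and the total mass of $M^*$ is at most $D^{-\eta}(qT)^k/k!\le D^{-\eta-1/2}$.

Let $\pi^r$ be the posterior probability of the target, and let $\hat\theta^r$ be the posterior mean regime. A ladder state's forecast depends on $r$ only through paths that are absorbed by time $T$. Hence

$$
\begin{aligned}
\big|h^r-h^{r'}-\tilde h_+(\pi^r-\pi^{r'})\big|&\le C\,\mathsf e,\\
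|V|\,\big|\hat\theta^r-\hat\theta^{r'}-\theta^+(\pi^r-\pi^{r'})\big|&\le C\,\mathsf e,
\end{aligned}
\qquad \mathsf e:=|V|\Big(\frac{M|\Delta|}{\bar L^2}+\frac{M^*}{\bar L}\Big).
$$

By (D.4) and $\bar L\ge1/2$,

$$
\bar{\mathbb E}\,\mathsf e_t^2\le C\big(D^{-\eta}\varepsilon^2+D^{-2}+D^{-1-2\eta}\big)\le CD^{-\eta}\varepsilon^2 .
$$

In the price filtration, the drift and the intensities under $P^r$ are those of the regime $\hat\theta^r$. Girsanov's formula for relative entropy, followed by (D.3) and (D.1), gives

$$
\varepsilon^2\le C\,\bar{\mathbb E}\int_0^{T''}V^2|\hat\theta^r-\hat\theta^{r'}|^2dt\le C(\log D)^2\big(I+D^{-\eta}\varepsilon^2\big).
$$

This proves (D.5) in the second case.

**Step 5: Fano's inequality.** Draw $r$ uniformly from $\mathcal S$. By (D.1), the relative entropy between any two one-day laws is at most $C\varepsilon^2$. After at most $cN/(m\varepsilon^2)$ days, every estimator of $r$ therefore errs with probability at least $1/2$. This number of days is less than $D$.

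Given the past days and her randomization, the trader's implied forecast for the next day is a fixed functional of that day's path. Estimate $r$ by the member of $\mathcal S$ whose forecast is nearest to it in $L^2(\bar P\otimes dt)$. When this estimate is wrong, her squared forecast error in that space is at least one quarter of the bound in (D.5).

Since $dP^r/d\bar P\ge1/2$, Proposition 3.1 shows that each of these days costs at least $c\varepsilon^2/(\log D)^{10}$ on average. Summing gives $\mathcal R_D\ge cN/(\log D)^{11}$. ∎

## Appendix E. Lower Bounds in Theorems 5.1 and 5.2

### E.1. Additive Models

We need one inequality. If $\mathsf p(s)=\sum_{|l|=k}c_l\prod_{j=1}^ps_j^{l_j}/l_j!$ and $n=p+2k$, then

$$
\int_{s\ge0,\ \sum s_j\le t}\mathsf p(s)^2ds=\frac{t^n}{n!}\int_{\mathbb R_+^p}\mathsf p(s)^2e^{-\sum s_j}ds\ge\frac{t^n}{n!}\sum_lc_l^2. \tag{E.1}
$$

The equality follows from homogeneity. For the inequality, expand $\mathsf p$ in products of the orthonormal Laguerre polynomials. Their leading coefficients are $\pm1/l_j!$, so the coefficients of total degree $k$ in this expansion are $\pm c_l$.

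Choose integers $p,k$ such that $n=p+2k\sim(1-5\eta)\omega(D)$ and $p/(p+dk)\to x=1/\rho_d$. Let $\mathcal I$ be the set of $\gamma=(\gamma_0,\dots,\gamma_k)\in\mathbb N_0^{d(k+1)}$ with $|\gamma|=p$ and $\gamma_k=(1,0,\dots,0)$. By Stirling's formula,

$$
|\mathcal I|=\binom{p+dk-2}{p-1}=x^{-p}(1-x)^{-dk}e^{o(n)}=\rho_d^{\,n+o(n)} .
$$

For $j\ge1$, consider the $j$-th forward difference at $0$ with step $\delta/j$, divided by $j!(\delta/j)^j$. It is a finitely supported signed measure on $[0,\delta]$, with total variation at most $(2e/\delta)^j$. It annihilates powers below $j$ and gives $1$ on the power $j$. For $j=0$, use the point mass at $0$.

Products of these measures give signed measures $\mu_\gamma$ on ladders $(\theta_0,\dots,\theta_k)$. Each has total variation at most $(2e/\delta)^p$, and extracts the coefficient of $\boldsymbol\theta^\gamma$ from any polynomial of degree at most $p$.

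Take the target $\theta^+=(\delta,0,\dots,0)$. For $\mathbf s\in\{\pm1\}^{\mathcal I}$, set

$$
\mathsf m=\epsilon\sum_\gamma|\mu_\gamma|,\qquad r_{\mathbf s}=\frac12+\frac16\,\frac{\sum_\gamma\mathbf s_\gamma\mu_\gamma}{\sum_\gamma|\mu_\gamma|}.
$$

Here $\epsilon=D^{-\eta-o(1)}$ is chosen so that $\mathsf m$ has mass $D^{-\eta}$. For two distinct sign vectors, let $\Delta$ be the difference of the densities at time $T'$. Put $c_\gamma=\mathbf s_\gamma-\mathbf s'_\gamma$ on $\mathcal I$, and $c_\gamma=0$ elsewhere.

Expand $\mathcal L_{T'}(\Theta)$ in iterated integrals of $Z$. These are orthogonal and satisfy the Itô isometry. The kernel at times $t_1<\dots<t_{p+1}$ and coordinates $i_1,\dots,i_{p+1}$ is $\prod_j\Theta^{i_j}_{t_j}$.

A path contributes to the corresponding kernel of $\Delta$ only if it is absorbed before $t_{p+1}$. Its contribution then has degree at most $p$ in $\boldsymbol\theta$. It survives integration against some $\mu_\gamma$ only if the path is on rung $k$ at time $t_p$. With $s_j=t_j-t_{j-1}$, $t_0=0$ and $i_{p+1}=1$, the kernel of $\Delta$ is therefore

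$$
\frac{\epsilon\delta}6\,q^ke^{-qt_p}\big(1-e^{-qs_{p+1}}\big)\sum_{|l|=k}c_{\gamma(i,l)}\prod_{j=1}^p\frac{s_j^{l_j}}{l_j!}.
$$

Here $l_j$ counts the transitions in the $j$-th gap, and $\gamma(i,l)$ is the exponent of the monomial $\prod_{j\le p}\theta^{i_j}_{l_1+\dots+l_j}$. Every $\gamma\in\mathcal I$ arises from some pair $(i,l)$.

Restrict to $t_p\le T'/2$, integrate over $t_{p+1}$, and apply (E.1). This gives

$$
\|\Delta\|_2^2\ge\epsilon^2C^{-n}/n!=D^{-1+3\eta-o(1)}.
$$

As in Step 3 of Appendix D, $\|\Delta\|_2^2\le2d_{T'}^2+CD^{-2}$. The $2^{|\mathcal I|}$ models thus satisfy case 1 of Proposition 5.3, and

$$
\log\mathcal R_D\ge(1-5\eta+o(1))\,\omega(D)\log\rho_d.
$$

Let $\eta\downarrow0$. ∎

### E.2. The Switching-Speed Model

Take $\sigma=1$ and all levels equal to $0$, and label regimes by their speeds. The baseline speed is $\bar\kappa$. The target speed $\kappa^+$ will be either $\bar\kappa-\delta$ or $0$, where $\delta<\bar\kappa$.

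For an integer $k$ of order $\omega(D)$, chosen below, put

$$
n=\lfloor(\log k)^{1-2\eta}\rfloor,\qquad R^2=(\log k)^{1-\eta},\qquad \ell=\frac1{kR^2},\qquad \mathbb A=\Big\{\bar\kappa-\frac{\delta i}{2n}:1\le i\le n\Big\}.
$$

The ladders are all sequences $(\kappa_0,\dots,\kappa_{k-1})\in\mathbb A^k$ with distinct consecutive entries. Their number $N$ satisfies

$$
\log N=(1-2\eta+o(1))\,k\log\log\log D,\qquad N=k^{o(k)}. \tag{E.2}
$$

Give each ladder the weight $D^{-\eta}/N$, and let $r$ take values in $\{1/3,2/3\}$. This defines $2^N$ models.

For each ladder, we construct a statistic whose mean reveals its routing and is unaffected by every other ladder. The building block is a test on a time window of length $\ell$. Suppose that the price starts the window at $x/\sqrt\ell$, with $x\in[1/2,2]$. Let $X_s$, $0\le s\le1$, be its increment after time $\ell s$, divided by $\sqrt\ell$. Then

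$$
dX_s=-\kappa(s)(x+\ell X_s)\,ds+dB_s. \tag{E.3}
$$

Write $\mathbb E_{\kappa,\kappa',s}$ for expectation when the speed switches from $\kappa$ to $\kappa'$ at time $s$.

**Lemma E.1.** *Let $\kappa'\in\mathbb A\cup\{\kappa^+\}$ and $\kappa^*\in\mathbb A\setminus\{\kappa'\}$. Let $w:[0,1]\to\mathbb R$ be continuous with $\sup|w-1|=O(\ell)$. For large $k$, there is a measurable functional $\psi(x,X)$ such that:*

1. *$\psi=0$ if $|X_1|>R$;*
2. *$\mathbb E[\psi\mid X_1]=0$ under every constant speed;*
3. *$\int_0^1w(s)\,\mathbb E_{\kappa,\kappa',s}[\psi]\,ds=1_{\{\kappa=\kappa^*\}}$ for every $\kappa\in\mathbb A\setminus\{\kappa'\}$;*
4. *$\mathbb E\psi^2\le k^{o(1)}$, uniformly in $x$ and over all speed paths in $[0,\bar\kappa]$.*

*Proof.* For $i=1,2$, put

$$
e_i(s)=\frac{\sqrt2\sin(i\pi s)}{i\pi},\qquad \zeta_i=\int_0^1e_i'\,dX.
$$

Under Wiener measure, $X=sX_1+\zeta_1e_1+\zeta_2e_2+X^\perp$. The variables $X_1,\zeta_1,\zeta_2$ are independent standard Gaussians, and they are independent of $X^\perp$. Define

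$$
\zeta=\frac{\zeta_2\int(x+\ell X)e_1-\zeta_1\int(x+\ell X)e_2}{x\int e_1}.
$$

Since $\int e_2=0$, we have $\zeta=\zeta_2+O(\ell\sup|X|^2)$.

Let $J=\int_0^1(x+\ell X_s)^2ds$. Then $\zeta$ is a constant multiple of $\zeta_2\partial_1J-\zeta_1\partial_2J$, where $\partial_i=\partial/\partial\zeta_i$. The law of $X$ at constant speed $\kappa$ has a Wiener density equal to a function of $X_1$ times $e^{-\kappa^2J/2}$.

Condition on $X_1$ and $X^\perp$. By Gaussian integration by parts, $\zeta_2\,\partial_1J\,e^{-\kappa^2J/2}$ and $\zeta_1\,\partial_2J\,e^{-\kappa^2J/2}$ have the same conditional mean. Hence $\mathbb E[\zeta\mid X_1]=0$ at every constant speed.

Let $\mathrm{He}_j$ be the monic Hermite polynomials for the standard Gaussian law, and put

$$
\psi_j=\zeta\;\mathrm{He}_j(X_1+\kappa'x)\,1_{\{|X_1|\le R\}},\qquad1\le j\le|\mathbb A\setminus\{\kappa'\}|.
$$

Every linear combination of these satisfies properties 1 and 2. Also $\mathbb E\psi_j^2\le e^{O(n\log n)}$ under every speed path, because $\sup|X|\le C(1+\sup|B|)$.

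To obtain property 3, first set $\ell=0$ and $w=1$, and omit the indicator. Put $z_\kappa=(\kappa'-\kappa)x$. Under $\mathbb E_{\kappa,\kappa',s}$, the variables $\zeta_2$ and $X_1+\kappa'x$ are then independent Gaussians of unit variance, with means $z_\kappa e_2(s)$ and $z_\kappa s$. The matrix of integrated responses is

$$
\big(c_j\,z_\kappa^{\,j+1}\big)_{\kappa,j},\qquad c_j=\int_0^1e_2(s)s^jds.
$$

Pairing $s$ with $1-s$ shows that $|c_j|\ge c\,2^{-j}$. The points $z_\kappa$ are bounded, and are separated from each other and from $0$ by at least $c/n$. By Lagrange interpolation, the inverse of this matrix has norm $e^{O(n\log n)}$.

Now restore $\ell$, $w$ and the indicator. Couple (E.3) with its version at $\ell=0$ through the same $B$. The two paths differ by at most $C\ell(1+\sup|B|)$. Using also the Gaussian tail of $X_1$, we see that the matrix changes in norm by at most

$$
e^{O(n\log n)}\big(\ell+e^{-cR^2}\big).
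$$

Since $n\log n=o(R^2)$ and $R^2=o(\log k)$, the new matrix is still invertible, with inverse of norm $e^{O(n\log n)}=k^{o(1)}$. Solving the linear system gives properties 3 and 4. ∎

**A statistic for one ladder.** Fix a small $t_0>0$ and put $T_1=T'-2t_0$. Place $k$ consecutive windows of length $\ell$ between $t_0$ and $t_1=t_0+k\ell$. For large $k$ we have $t_1\le2t_0$.

Fix a ladder $(\kappa_0,\dots,\kappa_{k-1})$, and set $\kappa_k=\kappa^+$. Define

$$
\Psi=1_{\{|\sqrt\ell F_{t_0}-1|\le1/4\}}\;\psi^{(1)}\cdots\psi^{(k)}\;\psi^{\rm end}.
$$

Here $\psi^{(j)}$ is given by Lemma E.1 on window $j$, with $(\kappa^*,\kappa')=(\kappa_{j-1},\kappa_j)$. We use $w=1$ for $j<k$, and $w(s)=e^{q\ell(1-s)}$ for $j=k$.

By property 1, $\sqrt\ell F$ changes by at most $kR\ell=1/R$ across the window endpoints, unless a factor vanishes. So each factor is needed only for starting values with $x\in[1/2,2]$, and we set it to zero otherwise.

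The last factor is a functional of the path on $[t_1,t_1+T_1]$, chosen below. Given $F_{t_1}$, it will have mean $1$ at speed $\kappa^+$ and mean $0$ at speed $\bar\kappa$.

Condition on the regime path and on the prices at all window endpoints. The pieces of the price path are then independent. By property 2, $\Psi$ has mean zero unless every window contains a transition. A ladder makes only $k$ transitions, so each window must contain exactly one.

The transition times have density $q^ke^{-q\tau_k}$. Apply the mean condition on $\psi^{\rm end}$, and then property 3 from the last window back to the first. Only the fixed ladder, routed to the target, contributes. For that ladder and routing, the mean of $\Psi$ is

$$
(q\ell)^ke^{-qt_1}\,\mathbb P_{\kappa_0}\big(|\sqrt\ell F_{t_0}-1|\le1/4\big)=k^{-(1+o(1))k}.
$$

The last equality holds because the Gaussian probability is at least $e^{-C/\ell}=k^{-o(k)}$.

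If $r$ and $r'$ differ on this ladder, Cauchy–Schwarz and (E.2) give

$$
d_{T'}(r,r')^2\ge\frac{(\mathbb E_{P^r}\Psi-\mathbb E_{P^{r'}}\Psi)^2}{\bar{\mathbb E}\Psi^2}\ge\frac{D^{-2\eta}\,k^{-(2+o(1))k}}{\bar{\mathbb E}\Psi^2}. \tag{E.4}
$$

By property 4 and successive conditioning, the $k$ window tests contribute at most a factor $k^{o(k)}$ to $\bar{\mathbb E}\Psi^2$. It remains to choose $\psi^{\rm end}$.

**The constant $1/2$.** Take $\kappa^+=\bar\kappa-\delta$ and

$$
\psi^{\rm end}=\frac{F_{t_1+T_1}/F_{t_1}-e^{-\bar\kappa T_1}}{e^{-\kappa^+T_1}-e^{-\bar\kappa T_1}} .
$$

It has the required means and a bounded conditional second moment. Thus $\bar{\mathbb E}\Psi^2\le k^{o(k)}$.

For $k=\lfloor(1-5\eta)\omega(D)/2\rfloor$, (E.4) gives $d_{T'}^2\ge D^{-1+3\eta-o(1)}$. Apply case 1 of Proposition 5.3 and (E.2), and let $\eta\downarrow0$. For every value of $\bar\kappa T$, we obtain

$$
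\liminf_{D\to\infty}\frac{\log\mathcal R_D}{\Omega(D)}\ge\frac12 .
$$

**The constant $\sin^2y$.** Suppose that $\bar\kappa T>\pi/4$, and take $\kappa^+=0$. Let $y_1\in(0,\pi/2)$ solve $y_1\tan y_1=(\bar\kappa-\delta)T_1$. Choose $\eta,\delta,t_0$ and $T-T'$ small enough that $(1-5\eta)\sin^2y_1>1/2$. Put

$$
Y=\int_0^{T_1}\cos(y_1s/T_1)\,dF_{t_1+s},\qquad v_0=\int_0^{T_1}\cos^2(y_1s/T_1)\,ds .
$$

Given the regime path and $F_{t_1}$, the variable $Y$ is Gaussian with mean $O(\ell^{-1/2})=o(\sqrt{k\log k})$.

At speed $0$, its variance is $v_0$. At speed $\bar\kappa-\delta$, the formula for $\tilde g$ in (D.2) and the equation for $y_1$ show that its Brownian integrand is

$$
\cos y_1\,\cos\big(y_1(1-s/T_1)\big).
$$

Its variance is then $v_0\cos^2y_1$.

By integration by parts, $Y+F_{t_1}$ is the integral of $F$ against a positive measure. The kernel $\exp(-\int_s^t\kappa)$ of $F$ is positive and decreases when the speed increases. So the variance of $Y$ is at most $v_0$ for every speed path, and at most $v_0\cos^2y_1$ for every path that does not reach the target.

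Let $A=\{Y\ge\cot y_1\sqrt{2v_0k\log k}\}$. Gaussian tail estimates give the following conditional probabilities, uniformly over the relevant values of $F_{t_1}$:

- at speed $0$, $A$ has probability $k^{-(\cot^2y_1+o(1))k}$;
- under any speed path, its probability is at most $k^{-(\cot^2y_1+o(1))k}$;
- if the target is not reached, its probability is at most $k^{-(1+\cot^2y_1+o(1))k}$.

The last bound uses $\cot^2y_1/\cos^2y_1=1+\cot^2y_1$.

Let $\mathsf q_0$ and $\mathsf q_1$ be the probabilities of $A$ given $F_{t_1}$, at speeds $0$ and $\bar\kappa$ respectively. Take

$$
\psi^{\rm end}=\frac{1_A-\mathsf q_1}{\mathsf q_0-\mathsf q_1}.
$$

It has the required means. The chain reaches the target during the day with probability at most $(qT)^k/k!=k^{-(1+o(1))k}$. Splitting according to this event gives

$$
\bar{\mathbb E}\Psi^2\le k^{(2\cot^2y_1+o(1))k}\,k^{-(1+\cot^2y_1)k}=k^{(\cot^2y_1-1+o(1))k}.
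$$

By (E.4),

$$
d_{T'}^2\ge D^{-2\eta}\,k^{-(1+o(1))k/\sin^2y_1}.
$$

For $k=\lfloor(1-5\eta)\,\omega(D)\sin^2y_1\rfloor$, this is at least $D^{-1+3\eta-o(1)}$. Our choice of parameters also ensures that $(qT)^k/k!\le D^{-1/2}$ for large $D$. Case 2 of Proposition 5.3 and (E.2) give

$$
\liminf_{D\to\infty}\frac{\log\mathcal R_D}{\Omega(D)}\ge(1-2\eta)(1-5\eta)\sin^2y_1 .
$$

Let $\delta,t_0\downarrow0$ and $T'\uparrow T$, so that $y_1\to y$, and then let $\eta\downarrow0$. Since $\sin^2y>1/2$ exactly when $\bar\kappa T>\pi/4$, the two lower bounds match the upper bound of Appendix C.2. ∎
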